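# Choosing a Good Optimal Solution of the Product-Based Approximate Linear Program Is NP-Hard with Three Resources

Claude

*Autonomous unpublished manuscript*

Zhang, Samiedaluie, and Zhang (2022) improve bid-price policies for network revenue management by using valid inequalities to select among the optimal solutions of an approximate linear program. We establish a limit on this approach. Consider a three-night hotel with $c$ rooms, nonstationary demand, and an unrestricted number of fare classes. Its dynamic program is solvable in polynomial time. We show that it is NP-hard to distinguish instances where some exactly optimal solution of the linear program yields a $1-c^{-1/5}$ fraction of the optimal revenue from instances where none yields more than a $c^{-1/5}$ fraction. Hence, unless P = NP, every polynomial-time selection rule sometimes loses almost all revenue when a near-optimal choice is available. The result covers resource-based and product-based bid prices, used without re-solving, under any tie-breaking rule. Unconditionally, the midpoint of two optimal solutions with near-optimal policies can lose almost all revenue. With more resources and at most five per product, a similar hardness result holds when only a nonnegative disaggregation of resource values among products is to be chosen.

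*Key words*: Approximate Dynamic Programming, Bid-Price Control, Valid Inequalities, Computational Complexity

## 1. Introduction

In network revenue management (NRM), a seller accepts or rejects randomly arriving requests for products that draw on shared inventories. The state space of the associated dynamic program grows exponentially with the number of resources. A standard response, following Adelman (2007), is to solve an approximate linear program (ALP) and read bid prices from its solution. The separable piecewise linear ALP is equivalent to the Lagrangian relaxation of Topaloglu (2009) and has a compact formulation (Kunnumkal and Talluri 2016, Vossen and Zhang 2015).

Zhang, Samiedaluie, and Zhang (2022), henceforth ZSZ, disaggregate the resource values of this ALP by product. They observe that its optimal solutions, which all give the same bound, can give quite different policies. They therefore add *product-value inequalities*, which remove some optimal solutions and keep others. Such dual-optimal inequalities are traditionally used to accelerate computation (Ben Amor et al. 2006). In the experiments of ZSZ, they raise the average revenue gain over resource-based bid prices from 0.04% to 0.72%. ZSZ propose this way of guiding solution selection as a direction for further research.

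We ask how far selection can be taken. Could stronger inequalities always bring the policy close to the best one that an optimal solution provides? We prove three negative results, all for exactly optimal solutions and nonstationary demand.

First, selection is NP-hard with three resources, even when the task is only to distinguish almost all of the optimal revenue from almost none (Theorem 1). The dynamic program for three resources has polynomial size. Unless P = NP, choosing a solution of the approximation is therefore harder than solving the original problem. Second, there can be exponentially many good optimal solutions such that the midpoint of any two is bad (Corollary 2). Third, on larger networks, the choice among nonnegative disaggregations alone can be worth almost all of the revenue, and recognizing when it is so is NP-hard (Theorem 2).

We know of no earlier complexity bound for this selection problem. Talluri and van Ryzin (1998) show that bid-price controls can be suboptimal. Their example is also the one in which ZSZ exhibit two optimal solutions with revenues 440 and 350. NRM itself inherits hardness from set packing (Jiang 2023, Lee et al. 2024), but that argument needs a growing number of resources. For general decision processes, it is NP-hard to optimize over memoryless policies (Littman 1994) or to minimize the Bellman residual over a given basis (Petrik and Zilberstein 2010). In our setting, the basis is prescribed and all candidates must be optimal for one linear program. Cohen-Addad et al. (2016) show that market-clearing prices can perform badly because of ties, whereas our results hold however ties are resolved. Methods that alter the ALP objective to improve the policy (e.g., Li et al. 2026) lie outside our scope.

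Section 2 recalls the ALP and its policies. Section 3 treats three resources, Section 4 treats disaggregation, and Section 5 concludes. The proofs appear in Appendix EC.1.

## 2. Preliminaries: The Product-Based ALP and Its Policies

There are $I$ resources, each with capacity $c$, and $T$ periods. Product $j$ has fare $f_j$ and uses one unit of each resource in the set $\mathbf a^j$. Each period brings at most one request, independently of other periods. In period $t$, the request is for product $j$ with probability $\lambda_{t,j}$. Let $v^*$ be the optimal expected revenue.

The weight $W_{t,i,j,k}$ is the part of the value of the $k$-th unit of resource $i$ that is attributed to product $j$ in period $t$. Write $V_{t,i,k}=\sum_{j:i\in\mathbf a^j}W_{t,i,j,k}$, with $W_{T+1}=0$. After summing its constraint (28) over capacity levels, the program of ZSZ reads

$$
\begin{aligned}
\text{(D)}\qquad z=\min_{W,\beta,\gamma,\delta}\ & \sum_{i}\sum_{k=1}^c V_{1,i,k}\\
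\text{s.t. }\ & V_{t,i,k}-V_{t+1,i,k}=\sum_{j:i\in \mathbf a^j}\delta_{t,i,j,k}, &&\forall t,i,k,\\
& \sum_{i\in\mathbf a^j}\beta_{t,i,j}=\lambda_{t,j}f_j, &&\forall t,j,\\
& \sum_{l\le k}\delta_{t,i,j,l}=\beta_{t,i,j}-\lambda_{t,j}V_{t+1,i,k}+\gamma_{t,i,j,k}, &&\forall t,j,k,\ i\in\mathbf a^j,\\
& \gamma,\delta\ge0 .
\end{aligned}
$$

We have $z\ge v^*$ (ZSZ, Proposition 1). An *optimal solution* always means an exactly optimal solution of (D). The product-value inequalities are

$$
\sum_{i\in\mathbf a^j}\sum_{k=1}^{c}\left(W_{t,i,j,k}-W_{t+1,i,j,k}\right)\le\lambda_{t,j}f_j,\qquad\forall t,j. \tag{1}
$$

Suppose a feasible request for $j$ arrives in period $t$ at inventory $\mathbf x$. Its *resource-based* bid price is $\sum_{i\in\mathbf a^j}V_{t+1,i,x_i}$. For each product $m$ that shares a resource with $j$, let

$$
\Delta_m=\begin{cases}\sum_{i\in\mathbf a^m}\sum_{k\le x_i}W_{t+1,i,m,k}, &\text{if some shared resource has exactly one unit,}\\[2pt] \sum_{i\in\mathbf a^m\cap\mathbf a^j}W_{t+1,i,m,x_i}, &\text{otherwise.}\end{cases}
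$$

The *product-based* bid price is $\sum_m\Delta_m$. The last line of equation (15) in ZSZ sums over all such $m$. Differencing their value function (14) instead gives the sum over those $m$ that are still feasible. Our statements hold for both versions, which have the following immediate properties.

- **(B1)** If every resource has at least two units, the product-based and resource-based bid prices agree.
- **(B2)** If $W\ge0$ and every resource in $\mathbf a^j$ has at least two units, the product-based bid price is at most the resource-based one.
- **(B3)** If $W\ge0$ and no resource is empty, the product-based bid price is at least the resource-based one.

A *policy of a solution* uses one of these bid prices throughout the horizon. It accepts a feasible request when the fare is higher than the bid price and rejects it when the fare is lower. Ties may be resolved by any randomized, history-dependent rule.

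In all our instances, period $t$ has a single possible request, which we treat as a product of its own. Let $\lambda_t>0$ be its probability. We call $b_{t,i}=\beta_{t,i,j}/\lambda_t$ the *share* of this request on resource $i$. The shares of a request sum to its fare, and we call the collection of all shares a *split*. Let $H_{t,i}(k)=\sum_{l\le k}V_{t,i,l}$. The next lemma restates the known connection between (D) and single-resource dynamic programs (Kunnumkal and Talluri 2016, Vossen and Zhang 2015, and Proposition 2 of ZSZ).

**Lemma 1.** *(a) Every feasible solution of (D) satisfies*

$$
H_{t,i}(k)\ge H_{t+1,i}(k)+\lambda_t\,(b_{t,i}-V_{t+1,i,k})^+,\qquad 1\le k\le c, \tag{2}
$$

*where the last term is absent if the request does not use $i$.*

*(b) Every nonnegative split has a feasible* canonical solution *for which (2) is an equality. If product $j$ is requested in period $s$, its canonical weights vanish for $t>s$, and*

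$$
\sum_{l\le k}W_{t,i,j,l}=\lambda_s\,(b_{s,i}-V_{s+1,i,k})^+,\qquad t\le s. \tag{3}
$$

*These weights are nonnegative, nonincreasing in $t$, and satisfy (1).*

## 3. Solution Selection for a Three-Night Hotel

Section 3.1 states the main result. Section 3.2 constructs instances whose optimal solutions we can describe, and Section 3.3 shows that their policies test a vertex cover.

### 3.1. The Hardness of Selection

A *three-night instance* has resources $1,2,3$, capacity $c\le T$, and products that use consecutive nights.

**Theorem 1.** *It is NP-hard to distinguish the following two kinds of three-night instances.*

*(a) Some optimal solution satisfies $W\ge 0$ and (1), and all its policies earn at least $(1-c^{-1/5})z$.*

*(b) Every policy of every optimal solution earns at most $c^{-1/5}v^*$.*

*This remains true when fares are integers and all fares and denominators of probabilities are polynomially bounded in $T$.*

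Case (b) places no sign restriction on $W$ and does not impose (1). Case (a) is measured against the upper bound $z$, so it also holds against $v^*$.

A *selection rule* is an algorithm that returns an optimal solution. Examples include adding any polynomial-time separable family of dual-optimal inequalities and optimizing a secondary linear objective.

**Corollary 1.** *Unless P = NP, for every polynomial-time selection rule and each bid price in Section 2, with ties accepted, there is an instance of kind (a) on which the resulting policy earns at most $c^{-1/5}v^*$.*

The construction also gives an obstruction that needs no complexity assumption.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ and integer $q\ge1$, there is a three-night instance, of size polynomial in $q$ and $1/\varepsilon$, with $2^q$ optimal solutions that have the following properties. Each satisfies (1), and all its policies earn at least $(1-\varepsilon)z$. The midpoint of any two distinct ones is optimal, and all its policies earn at most $\varepsilon v^*$.*

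A system of linear inequalities that excludes all the bad solutions therefore keeps at most one of these $2^q$ good ones.

### 3.2. Instances with Known Optimal Solutions

Let $G$ be a graph on the vertices $2,\dots,n-1$, let $\kappa\le n$ be a budget for a vertex cover, and let $Q$ be a positive integer. Set $\alpha=6n+4$ and $K=(\kappa+1)Q+1$. The instance contains a *program*, specified in Section 3.3. It is a list of instructions $\mathrm{Up}(\tau)$ and $\mathrm{Down}(\tau)$ with integers $3\le\tau\le6n+3$. We call nights 1 and 3 *outer* and night 2 *inner*.

Apart from an initial random stage, requests are assigned *ranks* $1,\dots,\rho$. Each resource belongs to exactly one request of each rank. The ranks form consecutive classes in the order of Table 1. Each instruction has its own class, and classes of the same type appear in nonincreasing order of $\tau$ or $v$.

| Class | Outer share | Inner share | Working requests |
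|---|---|---|---|
| Prize | $10\alpha$ | $F$ | $Q$ for $\{1,2,3\}$ |
| Reserve | $10\alpha$ | $2\alpha$ | $K-Q$ for $\{1,2,3\}$ |
| $\mathrm{Down}(\tau)$ | $8\alpha+\tau$ | $2\alpha$ | one for $\{1,2\}$, one for $\{2,3\}$ |
| Cell $v=n,\dots,1$ | $5\alpha+6v$ | $6v$ | one for $\{1,2,3\}$ |
| Upper buffer | $5\alpha$ | $3$ | $4N$ for $\{2\}$ |
| Leveling | $5\alpha-2$ | $3$ | $4N$ for $\{1,2,3\}$ |
| Lower buffer | $4\alpha$ | $3$ | $4N$ for $\{2\}$ |
| $\mathrm{Up}(\tau)$ | $\tau-2$ | $2$ | one for $\{1,2\}$, one for $\{2,3\}$ |

Table 1: Classes and Their Nominal Shares.

A class has one rank per working request, preceded and followed by one *guard* rank. Whenever a resource has no working request at some rank, it receives a single-resource *filler* request at that rank. The fare of a request is the sum of its nominal shares, with one exception. In a cell class, fares at the first guard are raised by 2 and fares at the last guard are lowered by 2.

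Let $S$ count all ranks other than the $12N$ working ranks of the buffer and leveling classes, so that $\rho=12N+S$ and $S\ge12$. Set

$$
N=(QS)^2,\qquad c=21N,\qquad F=22\alpha T .
$$

The horizon $T$, determined below, does not depend on $F$. Let $r_0\in[6N,7N]$ be the rank of the $2N$-th leveling request, and let $p=(c-r_0)/(c-Q-2)\in[2/3,3/4]$. The horizon has six stages.

1. Each resource in turn has $c$ periods of single-resource requests. The first $c-Q-2$ are *ordinary*, with fare $11\alpha$ and probability $p$. The last $Q+2$ are *rare*, with fare $F$ and probability $1/((Q+2)F)$.
2. The fillers arrive.
3. The leveling requests arrive.
4. The buffer requests arrive.
5. The instructions arrive in program order, each as two consecutive requests.
6. The prizes arrive, then the reserves, then the cell requests.

Every request in Stages 2–6 arrives with probability one.

Write $b_i(r)$ for the share on resource $i$ at rank $r$, with $b_i(r)=0$ for $r>\rho$. A split is *ordered* if $b_i(1)\ge\dots\ge b_i(\rho)\ge0$ for every $i$. The nominal split, with the adjusted guards, is ordered.

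**Lemma 2.** *The canonical solution of every ordered split is optimal, and $z$ is at most the expected sum of all requested fares. Conversely, every optimal solution has the following properties.*

*(a) Its split is ordered.*

*(b) For $t$ after Stage 1 and $k\le c-\rho$, the value $V_{t+1,i,k}$ is the $k$-th largest share on $i$ among requests after period $t$. It is zero if there are fewer than $k$ such requests.*

*(c) The resource-based bid price of an ordinary request is at most $10\alpha+1$ at every reachable inventory.*

The guards thus force all shares to their nominal values, except those of the cell requests. The share $w_v$ of cell request $v$ on night 2 lies in $[6v-2,6v+2]$. Every such vector $\mathbf w$ occurs, because the outer nights can divide the remaining fare equally. Selecting an optimal solution includes selecting $\mathbf w$.

The ALP behaves as though Stage 1 left the same random inventory on all nights. In fact, the inventories are independent. Stages 2–4 turn this discrepancy into a predictable state.

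**Lemma 3.** *There is an event $E$, determined by the arrivals in Stage 1, with $\Pr(E)\ge1-2/Q$. On $E$, every policy of every optimal solution begins Stage 5 with all inventories at most $c-\rho$ and in the following state.*

- *One outer night, called* short*, has exactly $K$ units.*
- *The other outer night, called* long*, has at least as many units as remaining requests.*
- *Each inner resource has exactly as many units as it has remaining requests ranked above the upper buffer.*

### 3.3. A Policy That Tests a Vertex Cover

During Stage 5, define the *position* $h$ by

$$
x_2=K+(\text{number of unprocessed Down requests})+(n-h+1). \tag{4}
$$

On $E$, the stage begins with $h=1$. We say that the policy *pays* when it sells a unit of the short night in this stage.

**Lemma 4.** *On $E$, as long as the short night has at least two units, instructions act as follows.*

*(a) At a position $1\le h\le n$, $\mathrm{Up}(\tau)$ increases $h$ by one if $w_h<\tau$ and leaves it unchanged if $w_h>\tau$. It never pays.*

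*(b) At a position $2\le h\le n$, $\mathrm{Down}(\tau)$ decreases $h$ by one without paying if $w_{h-1}>\tau$. It leaves $h$ unchanged and pays once if $w_{h-1}<\tau$.*

*At equality, one of the two stated outcomes occurs.*

In particular, $\mathrm{Up}(6n+3)$ and $\mathrm{Down}(3)$ always move and never pay. We use them to travel between the following tests.

- **Vertex $v$.** Start at $v+1$. Execute $\mathrm{Down}(6v+1)$ and then $\mathrm{Up}(6v+3)$.
- **Edge $\{u,v\}$ with $u<v$.** Start at $u$. Execute $\mathrm{Up}(6u-1)$, then $v-u$ copies of $\mathrm{Up}(6n+3)$, then $\mathrm{Up}(6v-1)$, and finally $\mathrm{Down}(6v-3)$.

Appendix EC.1.5 verifies that these tests end at $v+1$ and $v$, respectively, for every $\mathbf w$. The travel instructions can therefore be fixed in advance. A *pass* tests every vertex and every edge, and the program consists of $Q$ passes.

Let $C(\mathbf w)$ be the set of vertices with $w_v\le6v$. Let $\varphi(\mathbf w)$ be $|C(\mathbf w)|$ plus the number of edges with no endpoint in $C(\mathbf w)$. Each pass pays at least $\varphi(\mathbf w)$ times, and too many payments leave no inventory for the prizes.

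**Proposition 1.** *We have $QF\le v^*\le z\le(Q+4)F$. Consider an optimal solution with cell shares $\mathbf w$.*

*(a) Suppose that $C$ is a vertex cover with $|C|\le\kappa$, that $w_v=6v-2$ for $v\in C$, and that $w_v=6v+2$ for all other vertices. Then every policy earns at least $(Q-2)F$.*

*(b) If $\varphi(\mathbf w)\ge\kappa+1$, then every policy earns at most $7F$.*

## 4. Selecting Only the Disaggregation

In Section 3, the difficult choice is that of the resource values $V$. The freedom particular to ZSZ is the disaggregation of a given $V$ into weights $W$. We now isolate that choice. We restrict attention to $W\ge0$, in keeping with the interpretation of weights as revenue contributions.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Consider instances with at most five resources per product in which all optimal solutions have the same split and all their resource-based policies earn at most $\varepsilon v^*$. It is NP-hard to distinguish the following cases.*

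*(a) Some optimal solution has the canonical values $V$, satisfies $W\ge0$ and (1), and all its product-based policies earn at least $(1-\varepsilon)z$.*

*(b) Every product-based policy of every optimal solution with $W\ge0$ earns at most $\varepsilon v^*$.*

Disaggregation can thus improve on resource-based bid prices by an arbitrarily large factor. The weights in (a) need not be monotone in time.

To construct the instances, let $G$ be a 3-regular graph with more than $\kappa$ vertices. Set $\alpha=10$ and delete the Down, cell, and Up classes. Attach $Q$ disjoint copies of $G$ to each outer night $o$. Every vertex and edge of these copies becomes a new inner resource of capacity $c$. Its nominal shares are the inner shares of Table 1, with $2\alpha$ in place of $F$. Add two classes.

- The *cover class* replaces the Down classes and has outer and inner shares $(8\alpha+1,2\alpha)$. Each vertex $v$ has a *vertex request* for $o$, $v$, and the three edges at $v$, with fare $16\alpha+1$. Each edge $e$ has an *edge request* for $\{o,e\}$, with fare $10\alpha+1$.
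- The *auxiliary class* replaces the Up classes and has shares $(4\alpha,2)$. Each vertex $v$ has a request $m_v$ for $\{1,2,3,v\}$, with fare $8\alpha+4$. Each edge $e$ has two requests for $\{e\}$, with fare 2.

Stage 5 now contains the vertex requests, then the edge requests, then the auxiliary requests. Fillers of the new resources at the $12N$ working buffer and leveling ranks move to Stage 4. All other definitions stay the same.

## 5. Conclusion

The experiments of ZSZ show that selecting among optimal ALP solutions can improve revenue. Our results show that, unless P = NP, no efficient rule can guarantee any constant fraction of the revenue of the best selection, even with three resources. The difficulty comes from the requirement to use an optimal ALP solution. On our instances, simply selling the prizes and nothing else is nearly optimal.

These are worst-case results, and several questions remain. Our instances use nonstationary demand and many fare classes, and we do not settle the stationary case or the case of two resources. Lemma 2 uses states of very small probability, so it does not cover solutions computed to a fixed numerical tolerance. We also do not consider re-solving. Allowing a small loss in the bound, or re-solving, may lead to guarantees that exact selection cannot provide.

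# Electronic Companion

## EC.1. Technical Proofs

The proofs of Lemmas 2 and 3, and the revenue bounds at the start of Section EC.1.5, cover the instances of both Sections 3 and 4. For the latter, statements about product-based policies assume $W\ge0$. In both constructions, $I\le S$ and $N\ge S+6$.

### EC.1.1. Proof of Lemma 1

Because $\gamma,\delta\ge0$, the third constraint of (D) gives $\sum_{l\le k}\delta_{t,i,j,l}\ge(\beta_{t,i,j}-\lambda_{t,j}V_{t+1,i,k})^+$. Summing the first constraint over levels yields (2).

For (b), define $H$ backward in time by equality in (2). With $V_{t+1,i,0}=\infty$, induction shows that $V$ is nonnegative and nonincreasing in $k$, since on a requested resource

$$
V_{t,i,k}=(1-\lambda_t)V_{t+1,i,k}+\lambda_t\operatorname{median}\{V_{t+1,i,k},\,b_{t,i},\,V_{t+1,i,k-1}\}.
$$

The right side of (3) is therefore nondecreasing in $k$, so (3) defines $W\ge0$. These weights sum over products to $V$. Set $\delta_t=W_t-W_{t+1}$. In the period $s$ of product $j$, set $\beta_{s,i,j}=\lambda_sb_{s,i}$ and $\gamma_{s,i,j,k}=\lambda_s(V_{s+1,i,k}-b_{s,i})^+$. Set both to zero in other periods. All constraints of (D) then hold. Finally, (1) follows from $(b_{s,i}-V_{s+1,i,c})^+\le b_{s,i}$. $\square$

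### EC.1.2. Proof of Lemma 2

Consider resource $i$ alone, with its shares as fares. Its *reference policy* accepts every request in Stage 1, leaving $X$ units, and then accepts exactly the requests of rank at most $X$. The law of $X$ is the same for all resources and has full support on $\{0,\dots,c\}$.

By (2), the revenue collected before period $t$ plus $H_{t,i}$ of the current inventory is a supermartingale under any single-resource policy. Let $R_0$ be the expected Stage 1 revenue of the reference policy. Every feasible solution satisfies

$$
H_{1,i}(c)\ge R_0+\sum_{r=1}^{\rho}\Pr(X\ge r)\,b_i(r). \tag{EC.1}
$$

The sum $\sum_ib_i(r)$ is the total fare at rank $r$. Hence the right sides of (EC.1) add up to a constant $z_0$ that does not depend on the split, and $z\ge z_0$.

Now take an ordered split. After Stage 1, the reference policy sells the largest shares and is therefore optimal. In the $s$-th Stage 1 period of resource $i$, any reachable inventory satisfies $k\ge c-s+1$. If the reference policy is followed afterward, the marginal value of the $k$-th unit is

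$$
\mathbb E\,b_i(k-\xi), \tag{EC.2}
$$

where $\xi\le c-s$ counts the later Stage 1 arrivals on $i$. This is at most $F$, so accepting a rare request is optimal.

In an ordinary period, $k-\xi\ge Q+3$ unless a rare request arrives on $i$, which has probability at most $1/F$. Shares of rank at least $Q+3$ are at most $10\alpha$. Thus (EC.2) is at most $10\alpha+1<11\alpha$. By backward induction, the reference policy is optimal. The canonical solution therefore attains $z_0$, so $z=z_0$. The stated upper bound on $z$ follows from the formula for $z_0$.

Conversely, in any optimal solution, (EC.1) is an equality for every $i$. The supermartingale is then a martingale under the reference policy. After every history of positive probability, $H_{t,i}$ equals that policy's continuation value, and no other continuation does better.

Apply this at the start of Stage 2. If $b_i(r)<b_i(r+1)$ for some $r<\rho$, exchanging these two requests would be an improvement when $X=r$. If $b_i(\rho)<0$, dropping that request would be an improvement when $X=\rho$. This proves (a).

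At any later time, the reference inventory is $X$ minus the number of past requests of rank at most $X$. As $X$ runs from $0$ to $c$, this quantity starts at zero, increases in steps of at most one, and reaches at least $c-\rho$. Every $k\le c-\rho$ therefore occurs. Its continuation value is the sum of the $k$ largest remaining shares, padded with zeros. Taking differences proves (b).

In Stage 1, both $k$ and $k-1$ occur under the reference policy after the current period. The bid price thus equals (EC.2), which proves (c). $\square$

### EC.1.3. Proof of Lemma 3

*Step 1: The event $E$.* Let $Y_i$ be $c$ minus the number of ordinary arrivals on resource $i$. These variables are independent, with mean $r_0$ and variance $\sigma^2\in[15N/4,\,5N]$. Let $E$ be the event that no rare request arrives, $|Y_i-r_0|\le N$ for every $i$, and $|Y_1-Y_3|\ge2S$.

Fourier inversion bounds each point probability of a binomial variable with variance $\sigma^2$ by

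$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\sin^2(\theta/2)}\,d\theta\le\frac{\sqrt{\pi/8}}{\sigma}<\frac1{3\sqrt N}.
$$

Together with Chebyshev's inequality, this gives

$$
1-\Pr(E)\le\frac IF+\frac{5I}{N}+\frac{4S}{3\sqrt N}\le\frac2Q,
$$

where we used $T\ge Ic$, $I\le S$, and $S\ge12$.

Assume $E$ from now on. Inventories will stay at least two through Stage 3, so (B1) applies there. By Lemma 2(c), Stage 1 ends with $x_i=Y_i\le8N\le c-\rho$. Lemma 2(b) therefore applies at every later state.

*Step 2: Fillers.* Let $y_i$ be $x_i$ minus the number of unprocessed requests on $i$ ranked above the working leveling ranks. Initially, $y_i=Y_i-r_0+2N\in[N,3N]$.

While $1\le y_i\le4N-1$, the bid price of a filler is the leveling share of its resource. Apart from ties, fillers ranked above the working leveling ranks are thus accepted and those below are rejected. Neither decision changes $y_i$. Ties occur only at the guards of the buffer and leveling classes. Hence $y_i$ changes by at most six and remains in the required range.

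Let $A_i$ count the requests on $i$ that remain after Stage 2 and are ranked above the upper buffer. Then $x_i=A_i+y_i$ on outer nights and $x_i=A_i+4N+y_i$ on inner resources. Moreover, $K\le A_1=A_3\le S$. The outer inventories therefore differ by at least $2S-12\ge S$. Call the night with the smaller inventory short. Its *excess*, defined as its inventory minus $K$, lies between $0$ and $S+3N+6\le4N$.

*Step 3: Leveling.* Each leveling request has fare $10\alpha-1$ and preserves the difference between the outer inventories. Throughout this stage $x_2>A_2$, so night 2 contributes at most 3 to the bid price.

If the excess is zero, the short night contributes $10\alpha$ and the request is rejected. Suppose instead that the excess equals the number $\ell\ge1$ of leveling requests left, including the current one. The short night then contributes less than $9\alpha$. The long night has at least $K+\ell+S$ units and at most $\ell-1+S$ future requests, so it contributes zero. Since $9\alpha+3<10\alpha-1$, the request is accepted.

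The excess therefore stays between zero and the number of leveling requests left, and it ends at zero. The long night ends with at least $K+S$ units and at most $S$ remaining requests.

*Step 4: Buffers.* Each inner resource now satisfies $0\le x_i-A_i\le7N+6$ and faces at least $8N$ single-resource requests of fare 3.

When $x_i=A_i$, the resource-based bid price is at least 4, so the request is rejected. When $x_i-A_i$ equals the number of these requests left, that bid price is at most 2, so the request is accepted. Product-based policies make the same decisions. In Section 3, this follows from (B1) and $A_i\ge K\ge2$. In Section 4, it follows from (B3), (B2), and $A_i\ge1$. As in Step 3, the stage ends with $x_i=A_i$. $\square$

### EC.1.4. Proof of Lemma 4

The short night has at most $K$ units, and all $K$ prize and reserve requests lie ahead. It therefore contributes $10\alpha$ to a bid price. The long night continues to have at least as many units as unprocessed requests, so it contributes zero. All inventories are at least two, and (B1) applies.

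An Up request has fare $\tau$. By (4) and Lemma 2(b), night 2 contributes $w_h$. The copy on the long night thus compares $\tau$ with $w_h$, and accepting it increases $h$ by one. The copy on the short night has bid price at least $10\alpha>\tau$. It is rejected, which leaves $h$ unchanged.

A Down request has fare $10\alpha+\tau$. The current request is no longer among the future ones, so night 2 contributes $w_{h-1}$, or at most 2 if $h=1$. The copy on the long night is accepted, which leaves $h$ unchanged by (4). The copy on the short night compares $\tau$ with $w_{h-1}$. Accepting it pays and leaves $h$ unchanged. Rejecting it decreases $h$ by one. $\square$

### EC.1.5. Proof of Proposition 1

Selling only the prizes gives $v^*\ge QF$. Every fare is at most $22\alpha$, apart from an additional $F$ for prizes, rare requests, and the two night 2 fillers in the prize class. The expected number of rare arrivals is less than one, and $22\alpha T=F$. Every policy therefore satisfies

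$$
\mathbb E[\text{revenue}]\le F\left(\mathbb E[\text{number of prizes sold}]+4\right). \tag{EC.3}
$$

The same count and Lemma 2 give $z\le(Q+4)F$.

We next analyze the tests on $E$, using Lemma 4 while the short night has at least two units.

In the test of vertex $v$, the first instruction pays if $w_v<6v+1$ and does not pay if $w_v>6v+1$. It leaves $h\in\{v,v+1\}$. Since $w_v<6v+3<w_{v+1}$, the second instruction ends at $v+1$ in both cases.

In the test of edge $\{u,v\}$, the position before $\mathrm{Up}(6v-1)$ is $v$ or $v+1$. That instruction cannot move from $v+1$, so the position before the last instruction is also $v$ or $v+1$. It is $v$ if $w_u>6u-1$ and $w_v>6v-1$. It is $v+1$ if either inequality is strictly reversed. Since $w_{v-1}<6v-3<w_v$, the last instruction pays and stays if $h=v$, and moves without paying if $h=v+1$. The test ends at $v$.

Under the assumptions of (a), each pass pays exactly $|C|$ times. The short night therefore keeps at least $K-\kappa Q=Q+1$ units, and the other nights keep at least $K$. Before each prize, all inventories are at least two and the bid price is at most $F+10\alpha$. This is below the fare $F+20\alpha$. All prizes are sold on $E$, so the expected revenue is at least $(1-2/Q)QF$.

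Under the assumption of (b), each vertex in $C(\mathbf w)$ and each edge that misses $C(\mathbf w)$ causes a payment in every pass, until the short night is down to one unit. Since $K-(\kappa+1)Q=1$, this happens before Stage 6. At most one prize is sold on $E$. The expected number sold is thus at most $1+(2/Q)Q=3$, and (EC.3) gives $7F$. $\square$

### EC.1.6. Proofs of Theorem 1 and Corollaries 1 and 2

It is NP-hard to decide whether a graph has a vertex cover of size at most $\kappa$ (Karp 1972).

If such a cover exists, choose an ordered split with $\mathbf w$ as in Proposition 1(a). By Lemmas 1 and 2, its canonical solution is optimal, nonnegative, and satisfies (1). Its policies earn at least

$$
\frac{Q-2}{Q+4}\,z\ge\left(1-\frac6Q\right)z .
$$

Suppose no such cover exists. Adding one endpoint of each uncovered edge to $C(\mathbf w)$ gives a cover of size at most $\varphi(\mathbf w)$. Hence $\varphi(\mathbf w)\ge\kappa+1$ for every optimal solution, and all policies earn at most $(7/Q)v^*$.

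A pass has $O(n^3)$ instructions. Thus $S=O(Qn^3)$, $c=O(Q^4n^6)$, and $3c\le T\le6c$. Take $Q=n^7$. Then $c^{1/5}=O(n^{34/5})$, so $7/Q\le c^{-1/5}$ for all sufficiently large $n$. We can ensure that $n$ is large by adding isolated vertices. The instance size, the fares, and the denominators of the probabilities are all polynomial in $n$. This proves Theorem 1.

For Corollary 1, both $v^*$ and the revenue of the returned policy can be computed exactly by backward recursion on $T(c+1)^3$ states. If the rule earned more than $c^{-1/5}v^*$ on every instance of kind (a), comparing these two values would distinguish (a) from (b) in polynomial time.

For Corollary 2, let $G$ consist of $q$ disjoint edges, and take $\kappa=q$ and $Q=\lceil7/\varepsilon\rceil$. Each of the $2^q$ minimum covers gives a canonical solution as above. The midpoint of two such solutions is optimal by convexity. Its set $C(\mathbf w)$ is the union of two distinct covers and has at least $q+1$ vertices. Proposition 1(b) applies. $\square$

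### EC.1.7. Proof of Theorem 2

Vertex cover remains NP-hard on 3-regular graphs (Mohar 2001). Take $Q=\lceil7/\varepsilon\rceil$. There are no cell classes, so Lemma 2 shows that every optimal solution has the nominal split.

On $E$, Stage 5 begins with one unit of each vertex resource, three units of each edge resource, and $K$ units of night 2. Requests in the copies of $G$ attached to the long night use neither night 2 nor the short night, except for the auxiliary requests $m_v$. Whatever is decided, the long night keeps at least as many units as remaining requests. Below, vertices and edges belong to the copies attached to the short night.

*Step 1: Resource-based policies.* For a vertex request, the short night contributes $10\alpha$ and each of the four other resources contributes at most 2. The request is therefore accepted whenever the short night has stock. There are at least $(\kappa+1)Q$ vertex requests, so at most one unit remains for the prizes. By (EC.3), the expected revenue is at most $7F\le\varepsilon v^*$.

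*Step 2: No small cover exists.* Consider any product-based policy with $W\ge0$. Suppose the short night still has at least two units after the edge requests.

If neither endpoint of an edge had its vertex request accepted, the edge resource has three units and two future requests when its edge request arrives. By (B2), the bid price is at most $10\alpha$, so that request is accepted. In each copy of $G$, the number of payments is thus at least the number of accepted vertices plus the number of edges they leave uncovered. This is at least $\kappa+1$, so at most $K-(\kappa+1)Q=1$ unit remains, a contradiction. The expected revenue is again at most $7F$.

*Step 3: A cover $C$ of size at most $\kappa$ exists.* Start from the canonical solution. By (3), before its request arrives, product $m_v$ has total weight $8\alpha+2$ on the three nights. The last prize has weight $F-2\alpha$ on the first unit of night 2.

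For each vertex $v\notin C$, in all $2Q$ copies, let $t$ be the period of its vertex request. Change only $W_{t+1}$, in two ways:

- Transfer all weights of $m_v$ on the three nights to the last prize, at the same resources and levels.
- Transfer $8\alpha+2$ from the last prize to $m_v$ on the first unit of night 2.

These changes preserve nonnegativity, $V$, and the total weight of every product. The solution thus remains optimal and satisfies (1). The change to $W_{t+1}$ affects only the decision in period $t$.

We verify the decisions in order of arrival, assuming inductively that the short night has at least $Q+1$ units. During Stage 5, each of its first $K$ units has value $10\alpha$. By (3), this value is attributed entirely to prizes and reserves, which remain feasible. These products contribute $10\alpha$ to every bid price considered next.

- *A vertex $v\in C$.* Among the requested resources, only $v$ has a single unit, and its only future product is $m_v$. The canonical weight of $m_v$ on the first $K$ units of the short night is zero, so $\Delta_{m_v}\le4\alpha+4$. The other terms total at most the resource-based bid price, which is at most $10\alpha+8$. Since $14\alpha+12<16\alpha+1$, the request is accepted.
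- *A vertex $v\notin C$.* Product $m_v$ is feasible and $\Delta_{m_v}\ge8\alpha+2$. The bid price exceeds $18\alpha$, so the request is rejected.
- *An edge.* The edge is covered, so its resource has one or two units. Its two remaining single-resource products contribute 2. The bid price is at least $10\alpha+2$, so the request is rejected.
- *A request $m_v$ from any copy.* Its fare is below $10\alpha$, so it is rejected.

The short night therefore pays at most $\kappa Q$ times. By (B2), each prize has bid price at most $F+10\alpha$ and is accepted. The expected revenue is at least $(Q-2)F\ge(1-\varepsilon)z$. $\square$
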